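\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{{\rm tr}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cA}{{\cal A}}

\begin{document}

\title{\LARGE \bf
$H_2$ Synthesis for Linear Systems with i.i.d.\ Dynamics over Acknowledged Random Networks: An Exact LMI under Nested Mean Coupling and Uncorrelated Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper deals with $H_2$ state-feedback control of discrete-time linear systems with independent and identically distributed (i.i.d.) coefficients, where several controllers share measurements over a random network.
Link outcomes are announced to all controllers, while the realized coefficients may remain hidden.
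We assume that each disturbance enters one subsystem, that the mean dynamics spreads no faster than information, and that the hidden coefficients of differently observed subsystems are uncorrelated.
A linear matrix inequality (LMI) is then necessary and sufficient for a given $H_2$ level to be attainable by a linear controller of arbitrary memory.
Its size is polynomial for deterministic networks and can be exponential in the number of nodes for random ones.
If the realized dynamics also spreads no faster than information and uncorrelatedness is strengthened to independence, nonlinear controllers do no better.
Allowing correlation between any one pair of differently observed subsystems makes the problem NP-hard.
The known centralized synthesis theorem corresponds to a single node.
\end{abstract}

\section{Introduction}

This paper addresses $H_2$ controller synthesis for discrete-time linear systems whose coefficient matrices are functions of an independent and identically distributed (i.i.d.) process.
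Such systems also appear under the names of systems with white parameters \cite{Koning} and systems with multiplicative noise \cite{Gattami,Bamieh}.
Building on the stability theory of \cite{HH19}, Hosoe, Okamoto and Hagiwara \cite[Theorem~5]{HOH} gave a linear matrix inequality (LMI) that is solvable exactly when a static feedback $u_k=Fx_k$ stabilizes the system with $H_2$ norm below a given level.
A covariance formulation of centralized design is found in \cite{Gattami}, and a reduced sufficient condition for stabilization was recently given in \cite{Moussa}.
In these state-feedback results, every input may use the whole current state.

Networked control systems are a principal motivation of \cite{HOH}.
When they have several controllers, each one receives only some of the measurements, and often late.
For deterministic plants, the resulting problem is convex under partial nestedness \cite{HoChu} or quadratic invariance \cite{RL}.
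Lamperski and Lessard \cite{LL} solved the partially nested state-feedback problem with independent disturbances on arbitrary graphs with fixed delays.
Acknowledged random delays were treated for two controllers in \cite{MLD}, which left several controllers and general delay patterns as future work.
Local controllers connected to one remote controller by lossy uplinks were treated in \cite{OAN}.
For plants with random coefficients, the exact solutions known to us concern particular architectures, such as the local and remote one \cite{QXZ} and teams that observe their own switching parameters \cite{Mishra}.

The purpose of this paper is to extend the synthesis theorem of \cite{HOH} to any number of controllers on a network of arbitrary topology with acknowledged i.i.d.\ links.
We require that each disturbance enter one subsystem, that the \emph{mean} plant be nested in the network, and that the hidden coefficients of differently observed subsystems be uncorrelated.
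Under these conditions, one finite LMI describes the $H_2$ levels attainable by all linear controllers, including time-varying ones with unlimited memory (Theorem~\ref{th:main}).
The hidden coefficients may couple any two subsystems, so the problem need not be partially nested.
If the realized plant is nested and the above coefficients are independent, the same LMI is exact for all Borel controllers.
For one node, all these conditions hold automatically.
We also show that, on every network, waiving uncorrelatedness for a single pair of differently observed subsystems leads to an NP-hard problem (Theorem~\ref{th:hard}).

Several ingredients come from earlier studies.
The splitting of the state according to which controllers are informed, and the associated controller structure, are due to \cite{LL}.
Random transitions between such components, and their relation to Markov jump systems, appear in \cite{MLD,OAN}.
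The use of second moments as decision variables follows \cite{Gattami}, and it is standard to regard multiplicative noise as an additive white signal \cite{Bamieh}.
The difficulty here is that the variance of this signal depends on the past actions of all controllers.
The components are therefore not independent, and they cannot be optimized one after another as in \cite{LL}.
We overcome this by an orthogonal decomposition of the response of an arbitrary controller, which is a martingale decomposition in the nonlinear case.

Section~\ref{sc:sys} introduces the plant, the network and the $H_2$ norm.
Section~\ref{sc:anal} analyzes the performance of arbitrary controllers, and Section~\ref{sc:syn} turns the resulting inequality into an exact synthesis condition.
Section~\ref{sc:hard} examines the role of the assumptions.
An example and concluding remarks follow in Sections~\ref{sc:exam} and \ref{sc:concl}.

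Our notation is as follows.
Inequalities between symmetric matrices refer to definiteness.
We write $\|\cdot\|$ for the Euclidean norm, $\tr$ for the trace, $\otimes$ for the Kronecker product, $e_l$ for the $l$th coordinate vector, and $1_{\cal E}$ for the indicator of an event ${\cal E}$.
In an expectation $E[\cdot]$, a coefficient matrix without an argument is evaluated at time $0$.

\section{Networked Linear Systems with Dynamics Determined by an i.i.d.\ Process and $H_2$ Norm}
\label{sc:sys}

\subsection{System Class}

Let $\xi=(\xi_k)_{k\geq 0}$ be a finite-dimensional stochastic process, and consider the plant
\begin{align}
x_{k+1}&=M(\xi_k)q_k+B(\xi_k)w_k,\notag\\
z_k&=H(\xi_k)q_k+D(\xi_k)w_k,\quad
q_k:=\begin{bmatrix}x_k\\u_k\end{bmatrix}.
\label{eq:plant}
\end{align}
Here, $x_k\in{\bf R}^n$ is the state, $u_k\in{\bf R}^{p_u}$ the control input, $w_k\in{\bf R}^{p_w}$ the disturbance and $z_k$ the output.
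The next two assumptions are those of \cite{HOH}.

\begin{assumption}
\label{as:iid}
The vectors $\xi_0,\xi_1,\ldots$ are i.i.d.
\end{assumption}

\begin{assumption}
\label{as:int}
The maps $M$, $B$, $H$ and $D$ are Borel, and their values at $\xi_0$ are square integrable.
\end{assumption}

The vectors $x_k$, $u_k$ and $w_k$ are divided into blocks $x_k^j$, $u_k^j$ and $w_k^j$ belonging to the nodes $j\in\cN:=\{1,\ldots,N\}$.
Blocks may be empty, so that a node can be a sensor, an actuator or a relay.
Let $q_k^j$ consist of $x_k^j$ and $u_k^j$, and let $M^{ij}$ be the block of $M$ from $q^j_k$ to $x^i_{k+1}$.

A vector-valued Borel function $\theta_k$ of $\xi_k$ is announced to all nodes before they choose $u_{k+1}$.
It determines, in a Borel manner, two sets $\sigma_j(\theta_k),\tau_j(\theta_k)\subset\cN$ for each node $j$, both containing $j$.
At time $k+1$, the nodes in $\sigma_j(\theta_k)$ obtain the fresh sample $x_{k+1}^j$, and those in $\tau_j(\theta_k)$ obtain everything that node $j$ held at time $k$.
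Writing $(t,j)$ for the sample $x_t^j$, the record of node $i$ thus starts from $I_0^i=\{(0,i)\}$ and obeys
\begin{align}
I_{k+1}^i=\{(k+1,j):i\in\sigma_j(\theta_k)\}\cup\!\!\bigcup_{j:\,i\in\tau_j(\theta_k)}\!\! I_k^j.
\label{eq:info}
\end{align}
Long delays are modeled by relays, and lossy links give unbounded random delays.
Different links may be dependent on each other and on the plant coefficients.

\begin{definition}
Let $y_k^i$ be obtained from $(x_0,\ldots,x_k)$ by replacing the samples outside $I_k^i$ with zeros.
An \emph{admissible} controller $K$ is a family of Borel laws
$u_k^i=f_k^i(\theta_0,\ldots,\theta_{k-1},y_k^i)$.
It is \emph{linear} if each $f_k^i$ is linear in $y_k^i$.
\end{definition}

Split $M$ into its mean part and its hidden part as
\begin{align*}
\bar M(\theta_k):=E[M(\xi_k)\,|\,\theta_k],\quad
\Delta(\xi_k):=M(\xi_k)-\bar M(\theta_k).
\end{align*}
For $s\subset\cN$, let $\Pi_s(\theta)$ be the $n\times n$ diagonal projection onto the blocks $x^j$ with $\sigma_j(\theta)=s$.
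These projections sum to $I$.
We call nodes $i$ and $j$ \emph{differently observed} when $\sigma_i(\theta)\neq\sigma_j(\theta)$.

\begin{assumption}
\label{as:weak}
Almost surely, $B(\xi_0)$ is block diagonal and the following hold.
\begin{itemize}
\item[(a)] $\bar M^{ij}(\theta_0)=0$ unless $\sigma_i(\theta_0)\subset\tau_j(\theta_0)$.
\item[(b)] If $\sigma_i(\theta_0)\neq\sigma_j(\theta_0)$, then, given $\theta_0$, every entry in the $i$th block row of $\Delta(\xi_0)$ is uncorrelated with every entry in the $j$th block row.
\end{itemize}
\end{assumption}

Condition (a) says that whoever sees $x^i_{k+1}$ can compute its mean part.
No sparsity is imposed on $\Delta$, $H$ or $D$.
For $s\neq s'$, any constant matrix $Z$ and any diagonal matrix $\Omega$, Assumption~\ref{as:weak} gives
\begin{align}
\Pi_sE[\Delta Z\Delta^T|\,\theta_0]\Pi_{s'}=0,\quad
\Pi_sB\Omega B^T\Pi_{s'}=0.
\label{eq:orth}
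\end{align}
The following stronger version is needed only for nonlinear controllers.

\begin{assumption}
\label{as:strong}
Almost surely, $B(\xi_0)$ is block diagonal and the following hold.
\begin{itemize}
\item[(a)] $M^{ij}(\xi_0)=0$ unless $\sigma_i(\theta_0)\subset\tau_j(\theta_0)$.
\item[(b)] Given $\theta_0$, the matrices $\Pi_s(\theta_0)[M(\xi_0),B(\xi_0)]$ $(s\subset\cN)$ are mutually independent.
\end{itemize}
\end{assumption}

For $N=1$, both assumptions hold for every distribution of $\xi_0$.
Exceptional null sets are discarded in what follows.

\subsection{$H_2$ Norm}

As in \cite{HOH}, we measure performance by the expected energy of impulse responses.
To keep a nonlinear controller from anticipating an impulse, we attach to it a sign $\varepsilon$, which is uniform on $\{1,-1\}$ and independent of $\xi$.

\begin{definition}
The $l$th \emph{impulse response} of the closed-loop system $G_K$ is its response to $x_0=0$, $w_0=\varepsilon e_l$ and $w_k=0$ $(k\geq 1)$.
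With $z^{(l)}$ denoting the corresponding output, let
\begin{align*}
\|G_K\|_2^2:=\sum_{l=1}^{p_w}\sum_{k=0}^\infty E[\|z_k^{(l)}\|^2].
\end{align*}
The controller $K$ has \emph{finite energy} if $\sum_kE[\|q_k\|^2]<\infty$ in every impulse response and in every response to $x_0=\varepsilon e_l$ $(l=1,\ldots,n)$ with $w\equiv 0$.
\end{definition}

For a linear closed loop with i.i.d.\ coefficients, this is the norm of \cite{HOH}.
Such a closed loop, with state $\zeta_k$, is called \emph{exponentially stable in the second moment} if there are $a>0$ and $\lambda\in(0,1)$ such that $E[\|\zeta_k\|^2]\leq a\lambda^k\|\zeta_0\|^2$ for $w\equiv0$, all $k$ and all deterministic $\zeta_0$.

\section{$H_2$ Performance Analysis}
\label{sc:anal}

\subsection{Decomposition of the Closed-Loop Response}

A sample held by the nodes in $s$ is held one step later by those in
$\tau(s,\theta):=\bigcup_{j\in s}\tau_j(\theta)\supset s$.
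Fix a family $\cS$ of subsets of $\cN$ with the following properties.
Each member contains a node with nonempty state.
For each such node $j$, both $\{j\}$ and, almost surely, $\sigma_j(\theta_0)$ belong to $\cS$.
Finally, $\tau(s,\theta_0)\in\cS$ almost surely for every $s\in\cS$.

For $s\in\cS$, let $J_s\in{\bf R}^{n\times n_s}$ and $L_s\in{\bf R}^{p_u\times p_s}$ consist of the columns of the identity matrices that correspond to the nodes in $s$.
Put $T_s:={\rm diag}(J_s,L_s)$ and
\begin{align*}
M_{sr}&:=J_s^T\big(1_{\tau(r,\theta)=s}\bar M+\Pi_s\Delta\big)T_r,\\
B_s&:=J_s^T\Pi_sB,\quad H_s:=HT_s,\quad W_s:=E[B_sB_s^T].
\end{align*}
For a family $Q=(Q_s)_{s\in\cS}$ of symmetric matrices of sizes $n_s+p_s$, denote the leading $n_s\times n_s$ block of $Q_s$ by $[Q_s]_x$, and define
\begin{align*}
\cL_s(Q)&:=\sum_{r\in\cS}E[M_{sr}Q_rM_{sr}^T],\\
c(Q)&:=\tr E[D^TD]+\sum_{s\in\cS}\tr\big(E[H_s^TH_s]Q_s\big).
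\end{align*}
Both maps preserve order.
Since $E[\Delta\,|\,\theta_0]=0$, we have
\begin{align}
\cL_s(Q)={}&\sum_rE\big[1_{\tau(r,\theta_0)=s}J_s^T\bar MT_rQ_rT_r^T\bar M^TJ_s\big]\notag\\
&+E\Big[J_s^T\Pi_s\Delta\Big(\sum_rT_rQ_rT_r^T\Big)\Delta^T\Pi_sJ_s\Big].
\label{eq:split}
\end{align}

We begin with a deterministic lemma on how far a perturbation can spread.

\begin{lemma}
\label{lm:local}
Fix an admissible controller, the values $\theta_0,\theta_1,\ldots$, a time $t$ and a set $S_t\subset\cN$.
Let $S_{k+1}=\tau(S_k,\theta_k)$.
Consider two state sequences, each with the inputs generated by the controller.
Suppose that they agree before time $t$, and that they differ at time $t$ only in samples that no node outside $S_t$ holds at that time.
Suppose also that, for $k\geq t$, both satisfy $x_{k+1}=M_kq_k+b_k$ with the same $M_k$ and $b_k$, where $M_k^{ij}=0$ unless $\sigma_i(\theta_k)\subset\tau_j(\theta_k)$.
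Then they have the same $q_k^i$ for all $k\geq t$ and $i\notin S_k$.
\end{lemma}

\begin{proof}
Since $q_k^i$ is a function of $y_k^i$, it is enough to show that $y_k^i$ is the same for $i\notin S_k$.
This is true at $k=t$.
Assume it at time $k$, and let $i\notin S_{k+1}$.
Every $j$ with $i\in\tau_j(\theta_k)$ lies outside $S_k$, so $y_k^j$ and $q_k^j$ are the same for such $j$.
This covers the inherited samples in (\ref{eq:info}).
A fresh sample $x^m_{k+1}$ with $i\in\sigma_m(\theta_k)$ involves only those $q_k^j$ for which $\sigma_m(\theta_k)\subset\tau_j(\theta_k)$.
These $j$ satisfy $i\in\tau_j(\theta_k)$, so the fresh samples are also the same.
\end{proof}

The next lemma shows that the second moments produced by a controller of arbitrary memory dominate a finite-dimensional recursion.

\begin{lemma}
\label{lm:dec}
Suppose that Assumptions~\ref{as:iid}--\ref{as:weak} hold, that $K$ is admissible, and that either $K$ is linear or Assumption~\ref{as:strong} holds.
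Let $x_0=\varepsilon J_{r_0}g$ with $r_0\in\cS$ and $g\in{\bf R}^{n_{r_0}}$.
Let the entries of $w_0,w_1,\ldots$ have zero mean and finite variance, and let these entries, $x_0$ and $\xi$ be mutually independent.
Put $\Omega_k:=E[w_kw_k^T]$.
If every $q_k$ is square integrable, then there are matrices $Q_s(k)\geq0$ such that, for all $s\in\cS$ and $k\geq 0$,
\begin{align}
&\textstyle\sum_rT_rQ_r(k)T_r^T\leq E[q_kq_k^T],\label{eq:dom}\\
&[Q_s(k+1)]_x\geq\cL_s(Q(k))+E[B_s\Omega_kB_s^T].\label{eq:rec}
\end{align}
Moreover, $[Q_{r_0}(0)]_x=gg^T$, and $Q_s(0)=0$ for $s\neq r_0$.
\end{lemma}

\begin{proof}
Write $E_\Theta$ for the conditional expectation given the whole sequence $\Theta=(\theta_k)_{k\geq0}$.
Given $\Theta$, the $\xi_k$ remain independent, and the law of $\xi_k$ depends only on $\theta_k$.
Let ${\cal F}_k$ be the $\sigma$-algebra generated by $x_0$ and $(\xi_t,w_t)_{t<k}$.
The plant satisfies
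\begin{align}
x_{k+1}&=\bar M(\theta_k)q_k+v_{k+1},\notag\\
v_{k+1}&:=\Delta(\xi_k)q_k+B(\xi_k)w_k.
\label{eq:v}
\end{align}
We use the index $\alpha=(0,r_0)$, for which $v^\alpha:=x_0$, and the indices $\alpha=(t,s)$ with $t\geq1$ and $s\in\cS$, for which $v^\alpha:=\Pi_s(\theta_{t-1})v_t$.
For any index $\alpha=(t,s)$, let $S_t^\alpha=s$ and $S_{k+1}^\alpha=\tau(S_k^\alpha,\theta_k)$.

Steps 1 and 2 construct ${\cal F}_k$-measurable vectors $q_k^\alpha$ $(k\geq t)$, with state parts $x_k^\alpha$, that have three properties.
Sums over $\alpha$ at time $k$ run over the indices with $t\leq k$.
\begin{itemize}
\item[(i)] $x_t^\alpha=v^\alpha$, and $x_{k+1}^\alpha=\bar M(\theta_k)q_k^\alpha$ for $k\geq t$.
\item[(ii)] The blocks of $q_k^\alpha$ outside $S_k^\alpha$ vanish.
\item[(iii)] $\sum_\alpha E_\Theta[q_k^\alpha(q_k^\alpha)^T]\leq E_\Theta[q_kq_k^T]$.
\end{itemize}

(Step 1)
Let $K$ be linear.
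Regard $x_0,v_1,v_2,\ldots$ as external inputs of the loop formed by $K$ and the first line of (\ref{eq:v}).
Define $q^\alpha$ as the response of this loop to $v^\alpha$ alone.
Then (i) holds, and (ii) follows from Lemma~\ref{lm:local} by comparison with the zero response.
By linearity, $q_k=\sum_\alpha q_k^\alpha$ and $q_k^\alpha=\Phi_k^\alpha v^\alpha$, where $\Phi_k^\alpha$ depends only on $\theta_0,\ldots,\theta_{k-1}$.

Since $E[v_{k+1}|\,\Theta,{\cal F}_k]=0$, we have $E_\Theta[v^\alpha(v^\beta)^T]=0$ when $\alpha$ and $\beta$ have different times.
Furthermore, $E[v_{k+1}v_{k+1}^T|\,\Theta,{\cal F}_k]$ is the value at $Z=q_kq_k^T$ of
\begin{align}
E\big[\Delta(\xi_k)Z\Delta(\xi_k)^T+B(\xi_k)\Omega_kB(\xi_k)^T\big|\,\theta_k\big].
\label{eq:vv}
\end{align}
By (\ref{eq:orth}), the same orthogonality therefore holds for distinct indices with equal times.
Thus, (iii) holds with equality.

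(Step 2)
Let Assumption~\ref{as:strong} hold and $K$ be arbitrary.
Put $R^{(0,r_0)}:=x_0$ and, for $t\geq1$,
\begin{align*}
R^{(t,s)}:=\Pi_s(\theta_{t-1})\,[M(\xi_{t-1}),\ B(\xi_{t-1})w_{t-1}].
\end{align*}
As $B$ is block diagonal, $R^{(t,s)}$ involves only the blocks $w_{t-1}^j$ with $\sigma_j(\theta_{t-1})=s$.
Hence, the $R^\alpha$ are mutually independent given $\Theta$.
We also have
\begin{align}
x_t=\sum_sR^{(t,s)}\begin{bmatrix}q_{t-1}\\1\end{bmatrix}\quad(t\geq1),
\label{eq:R}
\end{align}
so $q_k$ is a function of $\theta_0,\ldots,\theta_{k-1}$ and the $R^\alpha$ with times at most $k$.
Order the indices by time, break ties in a fixed way, and define
\begin{align}
q_k^\alpha:=E_\Theta[q_k|R^\beta,\beta\leq\alpha]-E_\Theta[q_k|R^\beta,\beta<\alpha].
\label{eq:doob}
\end{align}
Each term is obtained by integrating out the remaining $R^\beta$ with times at most $k$.
Their laws depend only on $\theta_0,\ldots,\theta_{k-1}$, so $q_k^\alpha$ is ${\cal F}_k$-measurable.
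The vectors (\ref{eq:doob}) are martingale differences with sum $q_k-E_\Theta[q_k]$, which gives (iii).

For $\alpha=(t,s)$ with $t\geq 1$, (\ref{eq:R}) and independence yield
\begin{align*}
x_t^\alpha=\big(R^\alpha-E_\Theta[R^\alpha]\big)\begin{bmatrix}q_{t-1}\\1\end{bmatrix}=v^\alpha.
\end{align*}
For $t=0$, the equality $x_0^\alpha=x_0$ follows from $E_\Theta[x_0]=0$.
The conditional mean of $x_{k+1}$, given $\Theta$ and all $R^\beta$ with times at most $k$, is $\bar M(\theta_k)q_k$.
The tower property then gives the rest of (i).

To obtain (ii), change the value of $R^\alpha$ and keep all other $R^\beta$ fixed.
By (\ref{eq:R}) and Assumption~\ref{as:strong}(a), Lemma~\ref{lm:local} applies to the two resulting trajectories.
Thus, $q_k^i$ does not depend on $R^\alpha$ when $i\notin S_k^\alpha$.
By independence, the $i$th blocks of the two terms in (\ref{eq:doob}) coincide.

(Step 3)
In either case, $q_k^\alpha$ is square integrable by (iii).
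Define
\begin{align*}
Q_s(k):=\sum_\alpha E\big[1_{S_k^\alpha=s}\,T_s^Tq_k^\alpha(q_k^\alpha)^TT_s\big].
\end{align*}
The values at $k=0$ are as stated, and (ii) and (iii) give (\ref{eq:dom}).

Now consider $[Q_s(k+1)]_x$.
For an index with time at most $k$, the pair $(S_k^\alpha,q_k^\alpha)$ is independent of $\theta_k$.
By (i) and (ii), these indices together contribute exactly the first term of (\ref{eq:split}) at $Q=Q(k)$.
The only other contribution comes from $\alpha=(k+1,s)$.
By (\ref{eq:vv}), which does not use linearity of $K$, it equals
\begin{align*}
E\big[J_s^T\Pi_s\Delta\,E[q_kq_k^T]\,\Delta^T\Pi_sJ_s\big]+E[B_s\Omega_kB_s^T].
\end{align*}
Bounding $E[q_kq_k^T]$ from below by (\ref{eq:dom}) proves (\ref{eq:rec}).
\end{proof}

\subsection{Expectation-Based Inequality Condition}

Summing the above recursion over time gives a condition that no longer refers to the controller.

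\begin{theorem}
\label{th:nec}
Suppose that Assumptions~\ref{as:iid}--\ref{as:weak} hold, that $K$ is admissible, and that either $K$ is linear or Assumption~\ref{as:strong} holds.
If $K$ has finite energy and $\|G_K\|_2<\gamma$, then there are matrices $Q_s>0$ $(s\in\cS)$ satisfying
\begin{align}
&[Q_s]_x>\cL_s(Q)+W_s\quad(\forall s\in\cS),\label{eq:lmi1}\\
&c(Q)<\gamma^2.\label{eq:lmi2}
\end{align}
\end{theorem}

\begin{proof}
(Step 1)
In the setting of Lemma~\ref{lm:dec}, $q_k$, $w_k$ and $\xi_k$ are independent and $E[w_k]=0$.
Together with (\ref{eq:dom}), this gives
\begin{align}
E[\|z_k\|^2]\geq{}&\sum_s\tr\big(E[H_s^TH_s]Q_s(k)\big)\notag\\
&+\tr\big(E[D^TD]\Omega_k\big).
\label{eq:z}
\end{align}
Apply the lemma with $g=0$ to each impulse response.
Let $Q'$ be the sum of the resulting $Q(k)$ over all $k$ and all $p_w$ impulses.
This sum converges by (\ref{eq:dom}) and finite energy.
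From (\ref{eq:rec}), (\ref{eq:z}) and $\sum_le_le_l^T=I$, we obtain
\begin{align*}
[Q_s']_x\geq\cL_s(Q')+W_s,\quad c(Q')\leq\|G_K\|_2^2.
\end{align*}

(Step 2)
Apply the lemma with $w\equiv0$ to every $r_0\in\cS$ and every coordinate vector $g\in{\bf R}^{n_{r_0}}$.
Each $J_{r_0}g$ is a coordinate vector of ${\bf R}^n$, so the sum $Q''$ over all $k$, $r_0$ and $g$ converges.
It satisfies $[Q_s'']_x\geq\cL_s(Q'')+I$.

(Step 3)
Let ${\bf I}$ be the family of identity matrices, and choose $\delta'>0$ such that $\delta'\cL_s({\bf I})<I$ for all $s$.
For every $\delta>0$, the family $Q=Q'+\delta(Q''+\delta'{\bf I})$ is positive definite and satisfies (\ref{eq:lmi1}).
For small $\delta$, it also satisfies (\ref{eq:lmi2}).
\end{proof}

\subsection{Numerical Tractability}

The map $Q_r\mapsto E[M_{sr}Q_rM_{sr}^T]$ is represented by the constant matrix $E[M_{sr}\otimes M_{sr}]$.
Once the second moments have been evaluated, (\ref{eq:lmi1}) and (\ref{eq:lmi2}) therefore form a standard LMI in $|\cS|$ matrix variables, each of size at most $n+p_u$.

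For a deterministic network, $\cS$ can be generated from at most $2N$ sets by iterating the map $\tau$, which can only enlarge a set.
Hence, $|\cS|\leq2N^2$ suffices for every topology, where $N$ includes the relays.
If the nodes lie on a ring and all $\sigma_j(\theta)$ and $\tau_j(\theta)$ are arcs, then $\cS$ can consist of arcs, and $|\cS|\leq N^2$ for every link distribution.
For general random networks, $|\cS|$ can be exponential in $N$; see Section~\ref{sc:hard}.

\section{$H_2$ State-Feedback Controller Synthesis}
\label{sc:syn}

\subsection{Synthesis Problem and Controller Structure}

Our problem is to decide whether an admissible controller with finite energy achieves $\|G_K\|_2<\gamma$, and to construct one if so.
Given gains $F_s\in{\bf R}^{p_s\times n_s}$, put $\Gamma_s:=[I,\ F_s^T]^T$ and consider the controller $K_F$ described by $\chi_0^s=0$ and
\begin{align}
\zeta_k^s&=\chi_k^s+J_s^T\Pi_s(\theta_{k-1})\Big(x_k-\sum_rJ_r\chi_k^r\Big),\notag\\
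u_k&=\sum_sL_sF_s\zeta_k^s,\notag\\
\chi_{k+1}^s&=\sum_{r:\,\tau(r,\theta_k)=s}J_s^T\bar M(\theta_k)T_r\Gamma_r\zeta_k^r.
\label{eq:ctrl}
\end{align}
At $k=0$, we use the convention $\sigma_j(\theta_{-1})=\{j\}$.
This is the structure of \cite{LL,MLD}, applied to the mean plant.

\begin{lemma}
\label{lm:ctrl}
Under Assumptions~\ref{as:iid}, \ref{as:int} and \ref{as:weak}(a), $K_F$ is a linear admissible controller, and the closed loop satisfies
\begin{align}
\zeta_{k+1}^s&=\sum_rM_{sr}(\xi_k)\Gamma_r\zeta_k^r+B_s(\xi_k)w_k,\notag\\
q_k&=\sum_sT_s\Gamma_s\zeta_k^s.
\label{eq:cl}
\end{align}
\end{lemma}

\begin{proof}
Since $j\in\sigma_j$, we have $J_sJ_s^T\Pi_s=\Pi_s$.
Hence, $\sum_sJ_s\zeta_k^s=x_k$, which gives the formula for $q_k$.
If $\bar M^{ij}(\theta)\neq0$ and $j\in r$, then $i\in\sigma_i(\theta)\subset\tau(r,\theta)$.
Thus, the range of $\bar M(\theta)T_r$ lies in that of $J_{\tau(r,\theta)}$, and $\sum_sJ_s\chi_{k+1}^s=\bar M(\theta_k)q_k$.
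It follows that
\begin{align}
\zeta_{k+1}^s=\chi_{k+1}^s+J_s^T\Pi_s(\theta_k)\big(x_{k+1}-\bar M(\theta_k)q_k\big).
\label{eq:upd}
\end{align}
Substituting (\ref{eq:v}) gives (\ref{eq:cl}).

We next show by induction that, for $i\in s$, the vector $\zeta_k^s$ is linear in $y_k^i$ with coefficients depending on $\theta_0,\ldots,\theta_{k-1}$.
At $k=0$, we have $\zeta_0^{\{j\}}=x_0^j$, and the other components vanish.
If the claim holds at time $k$, then each node $j$ can compute $q_k^j$, because $u_k^j$ involves only the $\zeta_k^s$ with $j\in s$.

Let $i\in s$ and consider (\ref{eq:upd}).
If $\tau(r,\theta_k)=s$, then node $i$ receives the record of some node in $r$ and can compute $\zeta_k^r$.
It can therefore compute $\chi_{k+1}^s$.
The second term involves only blocks $m$ with $\sigma_m(\theta_k)=s$.
Node $i$ holds $x^m_{k+1}$ and, by Assumption~\ref{as:weak}(a), receives the record of every $j$ with $\bar M^{mj}(\theta_k)\neq0$.
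It can thus compute this term as well.
All these operations are linear, which proves the claim and hence admissibility.
\end{proof}

\subsection{Synthesis-Oriented Inequality Condition}

We can now state the main result.

\begin{theorem}
\label{th:main}
Let the plant (\ref{eq:plant}) and the network (\ref{eq:info}) satisfy Assumptions~\ref{as:iid}--\ref{as:weak}, and let $\gamma>0$.
The three statements below are equivalent.
\begin{enumerate}
\item Some linear admissible controller $K$ has finite energy and satisfies $\|G_K\|_2<\gamma$.
\item The LMI (\ref{eq:lmi1}), (\ref{eq:lmi2}) has a solution
\begin{align*}
Q_s=\begin{bmatrix}X_s&Y_s^T\\Y_s&U_s\end{bmatrix}>0,\quad X_s=[Q_s]_x\quad(s\in\cS).
\end{align*}
\item For some gains $F_s$, the system (\ref{eq:cl}) is exponentially stable in the second moment and $\|G_{K_F}\|_2<\gamma$.
\end{enumerate}
The gains can be chosen as $F_s=Y_sX_s^{-1}$.
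If Assumption~\ref{as:strong} also holds, the equivalence remains true when the word ``linear'' is removed from statement~1.
\end{theorem}

\begin{proof}
1$\Rightarrow$2:
This is Theorem~\ref{th:nec}, which also covers nonlinear controllers under Assumption~\ref{as:strong}.

2$\Rightarrow$3:
Take $F_s=Y_sX_s^{-1}$ and $\hat Q_s:=\Gamma_sX_s\Gamma_s^T$.
A Schur complement shows that $\hat Q_s\leq Q_s$.
Stack the $\zeta_k^s$ into $\zeta_k$, and write the closed loop as
\begin{align*}
\zeta_{k+1}&=A_F(\xi_k)\zeta_k+B_F(\xi_k)w_k,\\
z_k&=C_F(\xi_k)\zeta_k+D(\xi_k)w_k.
\end{align*}
The blocks of $A_F$, $B_F$ and $C_F$ are $M_{sr}\Gamma_r$, $B_s$ and $H_s\Gamma_s$, respectively.
Let $X:={\rm diag}(X_s)$, $W:=E[B_FB_F^T]$ and $\cA(Z):=E[A_FZA_F^T]$.

The $(s,s')$ block of $\cA(X)$ is $\sum_rE[M_{sr}\hat Q_rM_{s'r}^T]$.
We claim that it vanishes for $s\neq s'$.
The terms containing $\bar M$ twice vanish because $\tau(r,\theta_0)$ cannot equal both $s$ and $s'$.
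The mixed terms vanish because $E[\Delta\,|\,\theta_0]=0$, and those containing $\Delta$ twice vanish by (\ref{eq:orth}).
Likewise, (\ref{eq:orth}) gives $W={\rm diag}(W_s)$.
Hence, (\ref{eq:lmi1}) implies
\begin{align}
\cA(X)+W={\rm diag}\big(\cL_s(\hat Q)+W_s\big)<X.
\label{eq:lyap}
\end{align}
In particular, $\cA(X)\leq\lambda X$ for some $\lambda\in(0,1)$.
Since $\cA$ preserves order, for $w\equiv0$ we obtain
\begin{align*}
E[\zeta_k\zeta_k^T]=\cA^k(\zeta_0\zeta_0^T)\leq(\zeta_0^TX^{-1}\zeta_0)\lambda^kX,
\end{align*}
which proves stability.
Iterating (\ref{eq:lyap}) gives $\sum_{k\geq0}\cA^k(W)\leq X$, and therefore
\begin{align*}
\|G_{K_F}\|_2^2&=\tr E[D^TD]+\sum_{k\geq0}\tr\big(E[C_F^TC_F]\cA^k(W)\big)\\
&\leq c(\hat Q)\leq c(Q)<\gamma^2.
\end{align*}

3$\Rightarrow$1:
By Lemma~\ref{lm:ctrl}, $K_F$ is linear and admissible.
In each response used to define finite energy, $\zeta_0$ and $\zeta_1$ are square integrable, $\zeta_1$ is independent of $\xi_1,\xi_2,\ldots$, and $w_k=0$ for $k\geq1$.
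Stability and (\ref{eq:cl}) thus give finite energy.
\end{proof}

For $N=1$, we have $\zeta_k=x_k$, and $K_F$ is the static feedback $u_k=Fx_k$.
Statement~3 is then precisely the property characterized in \cite[Theorem~5]{HOH}, under the same assumptions, and the LMI takes the covariance form used in \cite{Gattami}.
For general $N$, the first term of (\ref{eq:split}) passes second moments from a set of nodes to its supersets.
The second term returns them to the sets $\sigma_j$.
It is absent when no coefficient is hidden, and it is the reason why the gains must be designed jointly.

The optimal value has the same meaning under persistent disturbances.

\begin{corollary}
Let Assumptions~\ref{as:iid}--\ref{as:weak} hold, and let the infimum $\gamma_*$ of the feasible levels in Theorem~\ref{th:main} be finite.
Let $x_0=0$, and let the entries of $w_0,w_1,\ldots$ have zero mean and unit variance and be independent of each other and of $\xi$.
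Then $\gamma_*^2$ is the infimum of
\begin{align}
\liminf_{m\to\infty}\frac1m\sum_{k=0}^{m-1}E[\|z_k\|^2]
\label{eq:avg}
\end{align}
over the linear admissible controllers with $\sup_kE[\|q_k\|^2]<\infty$.
Under Assumption~\ref{as:strong}, the word ``linear'' can be removed.
\end{corollary}

\begin{proof}
For a feasible $\gamma$ and the corresponding $K_F$, (\ref{eq:lyap}) gives $E[\zeta_k\zeta_k^T]\leq X$, and hence $E[\|z_k\|^2]<\gamma^2$, for all $k$.

Conversely, take a controller in the stated class and apply Lemma~\ref{lm:dec}.
The $Q(k)$ are bounded by (\ref{eq:dom}).
Their time averages thus converge to some $Q'\geq0$ along a subsequence realizing (\ref{eq:avg}).
By (\ref{eq:rec}) and (\ref{eq:z}), we have $[Q'_s]_x\geq\cL_s(Q')+W_s$, and $c(Q')$ is at most (\ref{eq:avg}).
If $Q>0$ satisfies (\ref{eq:lmi1}), so does $(1-\delta)Q'+\delta Q$ for $\delta\in(0,1)$.
Letting $\delta\to0$ gives $\gamma_*^2\leq c(Q')$.
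\end{proof}

\section{Limits of Tractable Synthesis}
\label{sc:hard}

For a deterministic plant, correlation between the additive disturbances complicates the optimal controller but leaves the problem partially nested \cite[Section~VI]{LL}.
Correlation between hidden coefficients has a stronger effect.
In the next theorem, a plant is specified by integer affine combinations of independent standard Gaussian variables, which may be multiplied by a fixed function of $\theta_k$.

\begin{theorem}
\label{th:hard}
Consider either of the following classes of plants satisfying Assumptions~\ref{as:iid} and \ref{as:int}.
\begin{enumerate}
\item Fix any network and any nodes $i,j$ such that $\sigma_i(\theta_0)\neq\sigma_j(\theta_0)$ with positive probability.
Assumption~\ref{as:weak} holds, except that (b) is waived for this pair.
\item Let $N=2$, $\sigma_1=\tau_1=\{1,2\}$ and $\sigma_2=\tau_2=\{2\}$, with $\theta_k$ constant.
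Assumption~\ref{as:strong} holds, except that $M^{12}$ may be a nonzero constant.
\end{enumerate}
There is a constant $\kappa>0$ for which the following two cases are NP-hard to distinguish: some linear admissible controller with finite energy achieves $\|G_K\|_2=0$, or every admissible controller has $\|G_K\|_2^2\geq\kappa$.
\end{theorem}

\begin{proof}
We reduce from 3-SAT, and write $(\cdot)^+$ for the value at the next time.
Introduce a scalar state $a$ with $a^+=w$, and an input $b_m$ for each Boolean variable $m$.
For the $\nu$th literal of clause $c$ $(\nu=1,2,3)$, let $\ell_{c\nu}:=a-b_m$ if it is the variable $m$, and $\ell_{c\nu}:=b_m$ if it is the negation of $m$.
Put $\rho_{c\nu}:=\eta_{c\nu}\ell_{c\nu}$, where the $\eta_{c\nu}$ are independent standard Gaussian entries of $\xi_k$, independent of $\theta_k$.

(Class 1)
After exchanging $i$ and $j$ if necessary, there is a node $l$ such that the event ${\cal E}=\{l\in\sigma_i(\theta_k)\setminus\sigma_j(\theta_k)\}$ has probability $\pi>0$.
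Assign $w$, $a$, the $b_m$ and new states $d_{c2},d_{c3}$ to node $i$.
Assign states $h_c$ to node $j$ and inputs $\hat h_c$ to node $l$.
Let
\begin{align*}
h_c^+=1_{\cal E}\,\rho_{c1},\quad
d_{c\nu}^+=1_{\cal E}(\rho_{c1}-\rho_{c\nu}),\quad
z_c=h_c-\hat h_c.
\end{align*}
Here, $\bar M=0$ and only nodes $i$ and $j$ have states, so the plant is in class~1.

Suppose that the formula has a satisfying assignment.
Set $b_m=a$ for true variables and $b_m=0$ for false ones.
Each clause $c$ then has an index $\nu$ with $\ell_{c\nu}\equiv0$.
With $d_{c1}:=0$, set $\hat h_c=d_{c\nu}$ if ${\cal E}$ occurred in the preceding step, and $\hat h_c=0$ otherwise.
This controller is linear and admissible, and its impulse response has $z\equiv0$.
It has finite energy, because the relevant responses vanish after finitely many steps.

Suppose next that the formula is unsatisfiable, and consider the impulse response of any admissible controller.
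Condition on $\varepsilon$, $\xi_0$ and a value of $\theta_1$ for which ${\cal E}$ occurs.
At time $1$, we have $a=\varepsilon$, and the $b_m$ are fixed by the conditioning.
Declare $m$ true when $\varepsilon b_m\geq1/2$.
Some clause $c$ is violated, so $|\ell_{c\nu}|\geq1/2$ for $\nu=1,2,3$.

At time $2$, the only data of node $l$ not fixed by the conditioning are the current $d$ states.
Those of the other clauses are independent of $\rho_{c1},\rho_{c2},\rho_{c3}$.
The states $d_{c2}$ and $d_{c3}$ are observations of the Gaussian variable $h_c=\rho_{c1}$ with independent Gaussian errors.
The conditional variance of $h_c$ given them is
\begin{align*}
\big(\ell_{c1}^{-2}+\ell_{c2}^{-2}+\ell_{c3}^{-2}\big)^{-1}\geq1/12.
\end{align*}
Hence, $\|G_K\|_2^2\geq\pi/12$.

(Class 2)
Assign $w$, $a$, $b_m$, $d_{c\nu}$ and $\hat h_c$ to node~1.
Assign $h_c$ and new states $o_{c\nu}$ to node~2.
Keep the output $z$, and let
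\begin{align*}
o_{c\nu}^+=\rho_{c\nu},\quad h_c^+=o_{c1},\quad d_{c\nu}^+=o_{c1}-o_{c\nu}.
\end{align*}
The rows of node~1 are deterministic, so the plant is in class~2.
For a satisfiable formula, the above $b_m$ and $\hat h_c=d_{c\nu}$ give zero norm and finite energy.
For an unsatisfiable one, condition on $\varepsilon$ and $\xi_0$.
At time $3$, the only further data of node~1 are the differences $\rho_{c1}-\rho_{c\nu}$ generated at time $1$.
The same variance bound gives $\|G_K\|_2^2\geq1/12$.
\end{proof}

Thus, unless ${\rm P}={\rm NP}$, no exact test that can be formed and checked in polynomial time covers either class.
Without Assumption~\ref{as:weak}(b), the LMI is still \emph{sufficient} if the second term of (\ref{eq:split}) is multiplied by $N$.
Indeed, at most $N$ of the $\Pi_s(\theta)$ are nonzero for each $\theta$.
A positive semidefinite matrix with at most $N$ nonzero diagonal blocks is bounded by $N$ times its block-diagonal part, so $\cA(X)+W<X$ remains true.

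Assumption~\ref{as:weak} alone does not make linear controllers optimal.
Take $\sigma_j=\tau_j=\{j\}$ for $j=1,2$.
Let $a^+=w$ and $h^+=a$ at node~1, $d^+=\eta a$ at node~2, and $z=h-\hat h$, where $\hat h$ is the input of node~2.
Let the hidden coefficient $\eta$ equal $2$ with probability $1/3$ and $-1$ otherwise.
Since $E[\eta]=0$, every linear controller has norm at least $1$.
The nonlinear law with $\hat h=1$ for $d\in\{2,-1\}$, $\hat h=-1$ for $d\in\{-2,1\}$ and $\hat h=0$ otherwise has norm $0$.

The possible exponential size of $\cS$ also reflects a real obstruction.
Computing the probability $\varrho$ that a source is connected to a sink in a directed acyclic graph with independent edge failures is \#P-hard \cite{Provan}.
Delete the vertices that lie on no source-sink path.
Then insert relays and perfect edges so that every edge joins consecutive layers, with the source in layer $0$ and the sink in layer $m$.
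Redraw the failures at each step, let $\sigma_j=\{j\}$, and let $\tau_j$ consist of $j$ and the heads of its working edges.
Give the source a shift register whose last entry is $w_{k-m-1}$, and let $z_k$ be this entry minus the input of the sink.
Assumption~\ref{as:strong} holds, and the sink learns the sign of the impulse in time with probability $\varrho$.
Hence, $\gamma_*^2=1-\varrho$.

\section{Numerical Example}
\label{sc:exam}

Consider two scalar subsystems
\begin{align*}
x_{k+1}^i=x_k^j+(1+\eta_k^i)u_k^i+w_k^i\quad(\{i,j\}=\{1,2\})
\end{align*}
with $z_k=x_k$.
The variables $\eta_k^1$, $\eta_k^2$ and $\theta_k$ are independent, each $\eta_k^i$ has mean $0$ and variance $4/5$, and $\theta_k$ is uniform on $\{0,1\}$.
The nodes exchange their samples immediately if $\theta_k=1$, and one step late otherwise.
That is, $\tau_i\equiv\cN$, $\sigma_i(1)=\cN$ and $\sigma_i(0)=\{i\}$.
Assumption~\ref{as:strong} holds, and we take $\cS=\{\{1\},\{2\},\cN\}$.

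This LMI problem can be solved by hand.
Let $P_{\{1\}}=P_{\{2\}}=3$ and $P_\cN=2I$.
A direct calculation gives
\begin{align*}
c(Q)-\sum_s\tr\big(P_s([Q_s]_x-\cL_s(Q))\big)=\sum_s\tr(\Psi_sQ_s),
\end{align*}
where $\Psi_{\{i\}}$ is the matrix of the quadratic form $4(u^i)^2$ and $\Psi_\cN$ is that of $(x^2+2u^1)^2+(x^1+2u^2)^2$.
Both forms are nonnegative, so (\ref{eq:lmi1}) implies $c(Q)>\sum_s\tr(P_sW_s)=5$.

Now take $F_{\{1\}}=F_{\{2\}}=0$ and
\begin{align*}
F_\cN=-f\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{align*}
Let $\mu_k$ be the total second moment of the two local components and $\nu_k$ that of $\zeta_k^\cN$, summed over both impulses.
Then $\mu_1=\nu_1=1$ and
\begin{align*}
\mu_{k+1}=\tfrac25f^2\nu_k,\quad
\nu_{k+1}=\mu_k+\big((1-f)^2+\tfrac25f^2\big)\nu_k.
\end{align*}
For $f=1/2$, this recursion is stable and $\|G_{K_F}\|_2^2=\sum_{k\geq1}(\mu_k+\nu_k)=5$.
By Theorem~\ref{th:main}, this controller is optimal among all admissible controllers with finite energy, whether linear or not.
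The choice $f=1$, which is optimal if the hidden coefficients are ignored, gives the squared norm $15$.
The centralized design of \cite{HOH} gives $18/5$, but it cannot be implemented on this network.

\section{Conclusions}
\label{sc:concl}

This paper extended exact LMI-based $H_2$ state-feedback synthesis for systems with i.i.d.\ coefficients to several controllers on an acknowledged random network.
With local disturbances, nested mean coupling and uncorrelated hidden coefficients, the LMI is exact for all linear controllers.
With nested realized coupling and independence, it is exact for all Borel controllers.
Waiving uncorrelatedness for one differently observed pair, or nestedness in a two-node network, makes the problem NP-hard.
Networks without acknowledgments and coefficients that are correlated in time are not covered by these results.

\end{document}
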